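# Boosting Simple Learners with Hidden Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Gonen, Hazan and Moran showed that a weak learner with edge $\gamma$ whose hypotheses come from a class of bounded VC dimension can be boosted with $\tilde O(1/\gamma)$ calls, rather than $1/\gamma^2$. Their booster needs no description of the class, but its sample bound is exponential in the dimension. We ask what a booster gains from knowing the *form* of the weak hypotheses (say, halfspaces in $d$ features) when the features themselves are hidden from it. We give two answers.

(i) **Geometric classes.** Halfspaces in $d\le 1/\gamma^2$ hidden features can be boosted with $\tilde O(\sqrt d/\gamma)$ calls and only $\tilde O(d/\gamma^2)$ examples. Up to logarithmic factors, the number of calls is optimal and the sample bound is that of AdaBoost. The same number of calls suffices for decision trees and other semi-algebraic classes.

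(ii) **Characterization.** The relevant property is the number of $n\times N$ tables of predictions that the base-class can produce. We turn a bound on this number into a booster. Conversely, under a mild closure condition, we turn any booster into a bound on this number. Together these determine, class by class, which powers of $1/\gamma$ are attainable with polynomially many examples.

## 1 Introduction

Boosting builds an accurate classifier from repeated calls to a weak learner, each of which returns a hypothesis with correlation at least $\gamma$ with the labels. In general about $1/\gamma^2$ calls are necessary [Fre95]. Alon, Gonen, Hazan and Moran [AGHM23] discovered that this barrier disappears when the weak hypotheses are simple. If they belong to a base-class of bounded VC dimension, then Graph Separation Boosting makes only $\tilde O(1/\gamma)$ calls. Its generalization bound, however, requires roughly $\gamma^{-d^*}$ examples, where $d^*$ is the dual VC dimension.

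Suppose that we know more about the weak learner: it computes $d$ real features of each instance and fits a halfspace to them. We see its predictions, but neither its features nor its coefficients. Does this knowledge remove the exponential cost? What if it fits decision trees instead? What distinguishes such classes from other classes of the same dimension?

**Hidden Features (this work).** We fix a base-class $\mathcal B$ and promise the booster that the weak hypotheses have the form $b\circ\phi$, where $b\in\mathcal B$ and $\phi$ is an unknown feature map. Hiding $\phi$ is what makes calls an information-theoretic resource, since a booster that knew both $\mathcal B$ and $\phi$ could simulate the weak learner. AdaBoost and Graph Separation Boosting both work in this setting.

**Main Questions.**

1. Can geometric base-classes be boosted with about $1/\gamma$ calls from polynomially many examples?
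2. Which property of a base-class decides whether this is possible?

For halfspaces in $d\le 1/(16\gamma)^2$ features and constant error, the bounds compare as follows.

| | Calls | Examples |
|---|---|---|
| AdaBoost [FS97] | $\tilde O(1/\gamma^2)$ | $\tilde O(d/\gamma^2)$ |
| Graph Separation [AGHM23] | $\tilde O(d/\gamma)$ | $(d/\gamma)^{O(d)}$ |
| Theorem 2 | $\tilde O(\sqrt d/\gamma)$ | $\tilde O(d/\gamma^2)$ |
| Every booster (Proposition 3) | $\Omega(\sqrt d/\gamma)$ | any number |

The closest earlier work is [AGHM23], which anticipates better generalization for structured classes and demonstrates it for one-dimensional thresholds. Larsen and Ritzert [LR22] determine the sample complexity of boosting in terms of the VC dimension, and da Cunha, Larsen and Zou [dCLZ26] do so in terms of the $\gamma$-VC dimension. Both use boosters built on $1/\gamma^2$ or more rounds of AdaBoost. Prairie and Tan [PT26] avoid the $1/\gamma^2$ barrier when the *target* class is closed under XOR, by running the weak learner on a different learning problem. We only reweight the given sample. The number of matrices that a class induces is familiar from the study of sign rank [AFR85, AMY16]. To our knowledge it has not been connected to oracle complexity.

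**Outline.** Section 2 states the results and Section 3 explains the ideas. Section 4 treats the booster and geometric classes. Section 5 proves the converse and the characterization. Section 6 lists open problems.

## 2 Main Results

Throughout, $\mathcal B\subseteq\{\pm1\}^{\mathcal X}$ is nonempty and closed under negation, and $\gamma\in(0,1)$. We write $\log$ for $\log_2$ and set $\operatorname{sign}(0)=+1$. We make the customary measurability assumptions; all lower bounds use finite domains.

**Weak Learnability.** Following [AGHM23], a sample is *$\gamma$-realizable* by a class if for every distribution $P$ on the sample, some member $h$ of the class has $\mathsf{corr}_P(h):=\mathbb E_{(u,y)\sim P}[y\,h(u)]\ge\gamma$. By averaging, this holds whenever a convex combination $F$ of members satisfies $yF(u)\geq\gamma$ on the whole sample. A distribution is $\gamma$-realizable if its samples are.

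**Definition (Boosting with hidden features).** A booster is a randomized algorithm that knows $\mathcal B$, $\gamma$ and an instance domain $\mathcal U$. An adversary chooses a map $\phi:\mathcal U\to\mathcal X$ and a distribution $D$ on $\mathcal U\times\{\pm1\}$ that is $\gamma$-realizable by $\mathcal B\circ\phi$.

The booster receives $m$ examples from $D$. In each *call* it submits a distribution $P$ on these examples, and the adversary returns some $h\in\mathcal B\circ\phi$ with $\mathsf{corr}_P(h)\ge\gamma$. The booster sees $h$ only as a function on $\mathcal U$. At the end it may output any classifier on $\mathcal U$.

We call $\mathcal B$ *$(\gamma,T,m)$-boostable* if, for every $\mathcal U$, some booster with $m\geq 1$ examples and at most $T$ calls has expected error at most $1/10$ against every adversary.

**Quantifying Simplicity.** An *$n\times N$ table* of $\mathcal B$ is a matrix $(b_t(x_i))_{i\le n,\,t\le N}$ with $x_i\in\mathcal X$ and $b_t\in\mathcal B$, where repetitions are allowed. The *table entropy* of $\mathcal B$ is
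$$H_{\mathcal B}(n,N)=\log\bigl(\text{number of } n\times N \text{ tables of }\mathcal B\bigr).$$
Here both the points and the hypotheses vary, whereas the usual growth function fixes the points. The table entropy is nondecreasing in $N$, and $N\le H_{\mathcal B}(n,N)\le nN$.

### 2.1 Boosting from Few Tables (Section 4)

**Theorem 1 (Upper Bound).** *Let $v=\mathrm{VC}(\mathcal B)$, and suppose that $n$ and $T$ satisfy*
$$H_{\mathcal B}(n,T)\le \gamma^2T^2n/2048. \tag{1}$$
*For all $\epsilon,\delta\in(0,1/2)$ there is a booster that has error at most $\epsilon$ with probability at least $1-\delta$, makes $O(T\log(1/\epsilon))$ calls, and uses*
$$m=\tilde O\Bigl(\frac{(n+v)T+\log(1/\delta)}{\epsilon}\Bigr)$$
*examples. Its output is a Boolean function of the weak hypotheses it received.*

For $n=1$, condition (1) holds with $T=O(1/\gamma^2)$, and we recover the bounds of AdaBoost. The gain comes from taller tables, in which the entropy per row can be much smaller than $T$.

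Say that $\mathcal B$ is *semi-algebraic of format $(d,p,s,\Delta)$* if $\mathcal X\subseteq\mathbb R^d$, its members are indexed by parameters $\omega\in\mathbb R^p$, and $b_\omega(x)$ is a fixed function of the signs of $s$ fixed polynomials of degree at most $\Delta$ in $(x,\omega)$.

**Theorem 2 (Geometric Classes).** *Let $\mathcal B$ be semi-algebraic of format $(d,p,s,\Delta)$ with $d\le1/\gamma^2$, and put $\lambda=\log(2dps\Delta/\gamma)$. Then $\mathcal B$ can be boosted to error $\epsilon$ with confidence $1-\delta$ using*
$$O\Bigl(\frac{\sqrt{d\lambda}}{\gamma}\log\frac1\epsilon\Bigr)\ \text{calls}\qquad\text{and}\qquad \tilde O\Bigl(\frac{p/\gamma^2+\log(1/\delta)}{\epsilon}\Bigr)\ \text{examples}.$$
*Here $\tilde O$ hides powers of $\lambda$ and $\log(1/\epsilon)$.*

Halfspaces have $p=O(d)$, intersections of $\ell$ halfspaces have $p=O(d\ell)$, and decision trees with $\ell$ axis-parallel splits have $p=O(\ell)$. In each case $s\Delta\le\mathrm{poly}(d,\ell)$. So the number of calls depends only logarithmically on the size of the weak hypotheses. Its dependence on the number of features is optimal.

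**Proposition 3 (Lower Bound).** *Suppose that $\mathcal B$ contains the decision stumps on $\mathbb R^d$ and $\gamma\le1/(16\sqrt d)$. If $\mathcal B$ is $(\gamma,T,m)$-boostable for some $m$, then $T=\Omega(\sqrt d/\gamma)$.*

The expression $\sqrt d/\gamma$ also appears in [dCLZ26] as the $\gamma$-VC dimension of stumps, up to logarithms. There it bounds the number of examples.

### 2.2 A Characterization (Section 5)

Let $\mathcal B^\oplus$ be the class on $\mathcal X\times\mathcal X$ consisting of the two constants and the functions $(x,x')\mapsto b(x)$ and $(x,x')\mapsto b(x')$ for $b\in\mathcal B$. It describes a weak learner with two feature maps at its disposal. For stumps, trees and halfspaces in $d$ features, $\mathcal B^\oplus$ is contained in the same class in $2d$ features.

**Theorem 4 (Converse).** *Suppose that $\mathcal B^\oplus$ is $(\gamma,T,m)$-boostable. Let $n,N\ge2$ and $\Lambda=\log(nN/\gamma)$. Then, for some $K=O(T\Lambda^4)$,*
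$$H_{\mathcal B}(n,N)\le H_{\mathcal B}(n,K)+O\Bigl(\Lambda\,\gamma^2N^2n+\Lambda^5\,\frac{N(N+m)}{\gamma^2}\Bigr).$$

The term $\gamma^2N^2n$ has the same form as the right side of (1). The last term is negligible once $n$ is polynomially large. The two theorems therefore combine into an equivalence.

**Theorem 5 (Characterization).** *Let $(\mathcal B_d)_{d\ge1}$ be classes with $\mathrm{VC}(\mathcal B_d)\le\mathrm{poly}(d)$, and let $\beta\in[1,2]$. The following are equivalent.*

1. *For all $d$ and $\gamma$, the class $\mathcal B_d^\oplus$ is boostable with $\gamma^{-\beta}\,\mathrm{poly}(d,\log(2/\gamma))$ calls and $\mathrm{poly}(d,1/\gamma)$ examples.*
2. *For all $d$ and $N\geq 2$ there is $n\le\mathrm{poly}(d,N)$ with*
$$H_{\mathcal B_d}(n,N)\le n\,N^{2-2/\beta}\,\mathrm{poly}(d,\log N).$$

In particular, the booster of Theorem 1 attains every such exponent that any booster attains. Halfspaces have exponent $1$. The VC dimension and its dual do not determine the exponent.

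**Proposition 6 (Every Exponent Occurs).** *For each $\beta\in(1,2]$ there are classes $\mathcal B_d$, with VC dimension and dual VC dimension $O(d)$, that satisfy the conditions of Theorem 5 for $\beta$ and for no smaller exponent.*

All these results are information-theoretic. Our booster takes exponential time.

## 3 Technical Overview

### 3.1 The Booster

Ordinary boosting takes steps of size about $\gamma$, because the second-order cost of a larger step outweighs its gain. Suppose that we could forecast the next weak hypothesis $b_t$ by a function $g_t$ of the earlier ones, with $h$ mistakes per example over the entire run. Then $b_t-g_t$ is sparse, and we can step in that direction with size $1/\sqrt h$. If $g_t$ has little edge, about $\sqrt h/\gamma$ steps suffice. Subtracting a forecast is a standard device in online learning [RS13].

Table entropy supplies the forecasts. The halving algorithm [Lit88] predicts a whole table with at most $H_{\mathcal B}(n,T)$ mistakes. By a symmetry argument in the spirit of [HLW94], it makes $h\le H_{\mathcal B}(n,T)/n$ mistakes on a random example placed among $n-1$ random *landmarks*.

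There are two difficulties. First, the forecast needs the values of $b_t$ on the landmarks, which are unknown before the call. We therefore examine every possible vector of values. If the resulting forecast has a large edge, we use it as a weak hypothesis at no oracle cost. Such free steps resemble the balancing steps of [Fel10]. We demand a larger edge from less likely vectors, which keeps the description of the output short.

Second, the weak learner may adapt to the landmarks. We therefore run all choices of landmarks in parallel, let them share each call, and keep only one at the end. Thus our booster weights $n$-tuples of examples, where Graph Separation weights pairs.

### 3.2 The Converse

Classical converses to Occam's razor use a learner to compress labels [Sch90, BP92]. We use a booster to compress the table itself.

Suppose that a decoder holds an approximation $Z'$ to a table $Z$. For every sign vector $\sigma$, thresholding $(Z-Z')\sigma$ gives a $\gamma$-realizable task on the rows that are not too near the threshold. So the booster can estimate $(Z-Z')\sigma$ from a few rows and columns of $Z$.

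The columns depend on $\sigma$, but one set of columns serves a $2^{-\tilde O(T)}$ fraction of all $\sigma$. Such a family of sign vectors is spread out in all but $\tilde O(T)$ directions. Hence the estimates determine $Z$ up to a small error plus a matrix of low rank. A few more columns repair the low-rank part. The decoder now has a better approximation, and we iterate.

## 4 Boosting from Few Tables

Fix $n,T$ satisfying (1), and write $H=H_{\mathcal B}(n,T)$. Fix a $\gamma$-realizable sample $(u_i,y_i)_{i\le m}$ and a distribution $Q$ on $[m]$. We abbreviate $b(\phi(u))$ to $b(u)$. We first reach $Q$-error $1/4$ with a short aggregation rule.

### 4.1 Forecasts

Let $\mathbf Z$ be a uniformly random $n\times T$ table. Order the entries column by column, from top to bottom within each column. Given values for the entries preceding $(j,t)$, the *halving forecast* of entry $(j,t)$ is its majority value among the tables that agree with them. It is $+1$ if there is a tie or no such table. Each mistake at least halves the number of agreeing tables, so there are at most $H$ mistakes on any table.

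A *context* $J$ consists of a row index $j\in[n]$ and landmarks $i_l\in[m]$ for $l\ne j$. In a random context, $j$ is uniform and the landmarks are drawn independently from $Q$. Let $c_{J,t}=(b_t(u_{i_l}))_{l\ne j}$ be the values of the $t$-th weak hypothesis on the landmarks.

Given $b_1,\dots,b_{t-1}$, each vector $c\in\{\pm1\}^{[n]\setminus\{j\}}$ has a forecast and a price.

- The *forecast* $g_{J,t,c}(u)$ is the halving forecast of entry $(j,t)$ when each column $r<t$ is $c_{J,r}$ with $b_r(u)$ inserted in row $j$, and column $t$ begins with $(c_l)_{l<j}$.
- The *price* is
$$\kappa_{J,t}(c)=-\log\Pr\bigl[\mathbf Z_{-j,t}=c\ \big|\ \mathbf Z_{-j,r}=c_{J,r}\text{ for all }r<t\bigr]\in[0,\infty],$$
where $\mathbf Z_{-j,r}$ is column $r$ without row $j$.

Write $g^*_{J,t}$ and $\kappa^*_{J,t}$ for the forecast and price of the true vector $c_{J,t}$.

**Lemma 7.** *For every $\tau\le T$ and all $b_1,\dots,b_\tau\in\mathcal B$,*
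$$\sum_{t\le\tau}\kappa^*_{J,t}\le H\ \text{ for every }J,\qquad\text{and}\qquad\sum_{t\le\tau}\Pr_{J,\ i\sim Q}\bigl[g^*_{J,t}(u_i)\ne b_t(u_i)\bigr]\le\frac Hn.$$

*Proof.* Extend the sequence arbitrarily to $T$ hypotheses. The first sum telescopes to $-\log$ of the probability of an event that contains at least one table. It is therefore at most $H$.

For the second sum, put $i_j=i$. Then $(i_1,\dots,i_n)\sim Q^n$ is independent of $j$. The sum is the expected number of halving mistakes among the first $\tau$ entries of row $j$ of the table $(b_t(u_{i_l}))_{l,t}$. That table has at most $H$ mistakes in all, and $j$ is uniform. ∎

The lemma holds for every sequence, so it does not matter that the hypotheses are chosen adaptively.

### 4.2 The Algorithm

Each context keeps a score $F_J:\mathcal U\to\mathbb R$. We use the logistic potential [FHT00]. The loss, weights and edge of a context are
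$$L_J=\mathbb E_{i\sim Q}\ln\bigl(1+e^{-y_iF_J(u_i)}\bigr),\qquad w_J(i)=\frac1{1+e^{y_iF_J(u_i)}},\qquad e_J(f)=\mathbb E_{i\sim Q}\bigl[w_J(i)\,y_if(u_i)\bigr].$$
The second derivative of $z\mapsto\ln(1+e^{-z})$ is at most $1/4$. So adding $af$ to $F_J$ changes $L_J$ by at most
$$-a\,e_J(f)+\frac{a^2}8\,\mathbb E_{i\sim Q}\,f(u_i)^2. \tag{2}$$

> **Algorithm 1: Forecast Boosting**
>
> Set $\theta=\gamma/64$, $\eta=64/(\gamma T)$ and $\bar\kappa=H/T\ge1$. Set $F_J=0$ for all $J$. For $t=1,\dots,T$:
>
> 1. For each $J$: while some $c$ has $e_J(g_{J,t,c})\ge\theta\bigl(1+\kappa_{J,t}(c)/\bar\kappa\bigr)$, add $4\theta\,g_{J,t,c}$ to $F_J$ and *charge* $1+\kappa_{J,t}(c)/\bar\kappa$ to $J$. This is a *free step*.
> 2. Let $W=\mathbb E_J\,\mathbb E_{i\sim Q}\,w_J(i)$. If $W<1/16$, stop. Among the contexts for which $\operatorname{sign}F_J$ has $Q$-error at most $1/4$, choose one of least total charge, and output $\operatorname{sign}F_J$.
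> 3. Call the weak learner on $P_t(i)=Q(i)\,\mathbb E_J[w_J(i)]/W$ and receive $b_t$.
> 4. For each $J$, add $\eta\,(b_t-g^*_{J,t})$ to $F_J$.

**Lemma 8.** *There is a family $G$ of $2^{O(nT)}$ functions $\{\pm1\}^T\to\{\pm1\}$, depending only on $\mathcal B,n,T,\gamma$, with the following property. Algorithm 1 always stops after fewer than $T$ calls. Its output has $Q$-error at most $1/4$ and is a member of $G$ applied to the weak hypotheses, with unused arguments ignored.*

*Proof.* **Number of calls.** By (2), a free step with charge $\chi\ge1$ lowers $L_J$ by at least $4\theta^2\chi-2\theta^2\ge2\theta^2\chi$. Since $L_J\geq 0$, Line 1 terminates.

Just before Line 4 we have $\mathbb E_J\,e_J(b_t)=W\,\mathsf{corr}_{P_t}(b_t)\ge\gamma/16$. Since Line 1 has ended, we also have $e_J(g^*_{J,t})<\theta(1+\kappa^*_{J,t}/\bar\kappa)$ for every $J$. By (2), Line 4 therefore changes $\mathbb E_JL_J$ by at most
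$$-\frac{\eta\gamma}{16}+\eta\theta\Bigl(1+\frac{\mathbb E_J\kappa^*_{J,t}}{\bar\kappa}\Bigr)+\frac{\eta^2}2\Pr_{J,i}\bigl[g^*_{J,t}(u_i)\ne b_t(u_i)\bigr].$$

Let $\tau\le T$ be the total number of calls and $A_J$ the total charge of $J$. Summing over all steps and using Lemma 7 gives
$$0\le\mathbb E_JL_J\le\ln2-2\theta^2\,\mathbb E_JA_J-\frac{\eta\gamma\tau}{16}+2\eta\theta T+\frac{\eta^2H}{2n}.$$
Here $2\eta\theta T=2$, and the last term is at most $1$ by (1). Hence
$$2\theta^2\,\mathbb E_JA_J+\frac{4\tau}T\le3+\ln2<4.$$
So $\tau<T$, which means that the algorithm stops in Line 2. Moreover, $\mathbb E_JA_J<2/\theta^2$.

**Error.** A misclassified example has $w_J(i)\ge1/2$. So when the algorithm stops, the average $Q$-error of $\operatorname{sign}F_J$ is below $1/8$. By Markov's inequality, each of the events "the error exceeds $1/4$" and "$A_J>4/\theta^2$" has probability below $1/2$ over $J$. Some context avoids both. Thus the chosen context exists and has $A_J\le4/\theta^2$.

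**Description length.** As a function of the weak hypotheses, $F_J$ is determined by $j$, $\tau$, the vectors $c_{J,1},\dots,c_{J,\tau}$, and the list of free steps in each round. Everything except the lists takes $O(nT)$ bits.

By Kraft's inequality, the vectors $c$ of finite price in round $t$ have a prefix code with lengths $\lceil\kappa_{J,t}(c)\rceil$. This code depends only on $j$ and $c_{J,1},\dots,c_{J,t-1}$. Use one further bit to announce each free step and one to end each round. A step of price $\kappa$ then costs at most $\kappa+2\le2\bar\kappa(1+\kappa/\bar\kappa)$ bits. By (1), the lists cost at most
$$T+2\bar\kappa A_J\le T+\frac{8H}{T\theta^2}\le T+16nT$$
bits. ∎

### 4.3 Generalization

We use the following form of the AdaBoost analysis [FS97].

**Lemma 9.** *Consider $k$ rounds on a finite labelled set. In each round, give an example weight proportional to $3^M$, where $M$ counts the earlier classifiers that err on it, and obtain a classifier of weighted error at most $1/4$. Then the majority vote errs on at most a $(\sqrt3/2)^k$ fraction of the set.*

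*Proof.* The sum of the numbers $3^M$ grows by a factor of at most $3/2$ per round. An example on which the majority errs ends with $3^M\geq 3^{k/2}$. ∎

**Proof of Theorem 1.** Run Algorithm 1 inside Lemma 9 for $k=O(\log(1/\epsilon))$ rounds. This makes at most $kT$ calls and gives training error at most $\epsilon/2$.

The output is a majority of $k$ functions $g(b_1,\dots,b_T)$ with $g\in G$ and $b_t\in\mathcal B\circ\phi$. The class of all such majorities does not depend on the sample. By Sauer's lemma, it has at most $\bigl(|G|\,(M+1)^{vT}\bigr)^k$ patterns on $M$ points. So its VC dimension is
$$V=O\bigl(kT\,(n+v\log(2kTv))\bigr).$$
We apply the relative uniform convergence bound for VC classes [BEHW89]: with $O\bigl((V\log(1/\epsilon)+\log(1/\delta))/\epsilon\bigr)$ examples, with probability at least $1-\delta$, every member with training error at most $\epsilon/2$ has true error at most $\epsilon$. ∎

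### 4.4 Geometric Classes

We use Warren's bound [War68], in the form that allows zeros [GJ95]: *$M$ real polynomials of degree at most $\Delta\geq 1$ in $k$ variables have at most $(8e\Delta M)^k$ sign patterns in $\{-,0,+\}^M$.*

**Proof of Theorem 2.** We count as in [AFR85], treating both the points and the parameters as variables. An $n\times T$ table is determined by the signs of $snT$ polynomials in $dn+pT$ variables. For $n=\lceil pT/d\rceil$ this gives
$$H_{\mathcal B}(n,T)\le(dn+pT)\log(8e\Delta snT)\le2dn\log(8e\Delta spT^2).$$
So (1) holds for $T=\lceil C\sqrt{d\lambda}/\gamma\rceil$ with a large absolute constant $C$.

Warren's bound also gives $2^v\le(8e\Delta sv)^p$, so $v=O(p\lambda)$. Since $\sqrt d\le1/\gamma$,
$$(n+v)T=O\bigl(pT^2/d+p\lambda T\bigr)=O\bigl(p\lambda^{3/2}/\gamma^2\bigr).$$
Now apply Theorem 1. ∎

### 4.5 Proof of Proposition 3

**The target.** Let $q=2\lfloor1/(16\gamma\sqrt d)\rfloor$, so that $1/(16\gamma\sqrt d)\le q\le1/(8\gamma\sqrt d)$. For $z\in[q]$,
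$$(-1)^z=\sum_{a=1}^{q-1}(-1)^{a+1}\operatorname{sign}\bigl(z-a-\tfrac12\bigr).$$
Thus $F(x)=\sum_{j\le d}(-1)^{x_j}$ is a sum of $d(q-1)$ stumps on $[q]^d$. The weak learner will return only these stumps. Let $\mu$ be uniform on $\{x\in[q]^d:|F(x)|\ge\sqrt d/8\}$, with labels $\operatorname{sign}F(x)$. The average of the stumps has margin at least $1/(8q\sqrt d)\ge\gamma$ on this set.

**Few stumps do not determine the label.** Fix $T\le qd/10240$ of the stumps. In each coordinate, split $[q]$ into the pairs $\{2a-1,2a\}$. Call a pair *cut* if one of the $T$ stumps separates it. Let $x'$ be obtained from $x$ by swapping each coordinate that lies in an uncut pair with its partner. The map $x\mapsto x'$ is an involution that preserves all $T$ stumps.

Let $F_0(x)$ be the part of $F(x)$ contributed by coordinates in cut pairs. Then $F(x')=2F_0(x)-F(x)$. For uniform $x\in[q]^d$ we have $\mathbb EF_0^2\le2T/q$, so
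$$\Pr\bigl[|F_0|>\sqrt d/16\bigr]\le0.05.$$
Since $\mathbb EF^2=d$ and $\mathbb EF^4\le3d^2$, the Paley–Zygmund inequality gives
$$\Pr\bigl[|F|\ge\sqrt d/4\bigr]\ge(15/16)^2/3>0.29.$$
So for at least a $0.24$ fraction of all $x$, the points $x$ and $x'$ both lie in the support of $\mu$ and have opposite labels. Every function of the $T$ stumps therefore has $\mu$-error at least $0.12$.

**Hiding the features.** Let $\mathcal U$ be a large finite set, and draw the values $\phi(u)$ independently from $\mu$. Let $D$ be uniform on $\mathcal U$, with the induced labels. Condition on the booster's coins, the training instances and their features.

For a fixed sequence $\bar b$ of $T$ stumps, let $h_{\bar b}$ be the booster's output on these answers, or a constant if the answers are illegal. It is a function of the array $(\bar b(\phi(u)))_{u\in\mathcal U}$. Given this array, the labels outside the training set are independent. On each such $u$, the classifier $h_{\bar b}$ errs with probability at least
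$$\pi(u)=\min_y\Pr\bigl[u\text{ has label }y\ \big|\ \bar b(\phi(u))\bigr].$$
The variables $\pi(u)$ are i.i.d. with mean at least $0.12$.

Apply Hoeffding's inequality first to the $\pi(u)$ and then to the errors. As $|\mathcal U|\to\infty$, with probability tending to $1$, all of the finitely many $h_{\bar b}$ have error at least $0.11$. So some $\phi$ makes the expected error exceed $1/10$. Hence $T>qd/10240=\Omega(\sqrt d/\gamma)$. ∎

## 5 From Boosters to Few Tables

Assume the hypothesis of Theorem 4. We may assume $T\le N$, since otherwise we can take $K=N$. Let $\mathcal M$ be the set of $n\times N$ tables of $\mathcal B$, in a fixed order. Let $\operatorname{dist}$ count the entries in which two matrices differ. A subscript on a matrix selects columns.

For $Z,Z'\in\mathcal M$, the $n\times(4N+2)$ matrix
$$Y(Z,Z')=[\,Z,\,-Z,\,Z',\,-Z',\,\mathbf 1,\,-\mathbf 1\,]$$
is a table of $\mathcal B^\oplus$.

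### 5.1 Two Tools

**Lemma 10 (Few Rules).** *There are $T_1=O(T\Lambda)$ and a set $\mathcal G$ of maps $\{\pm1\}^{n\times T_1}\to\{\pm1\}^n$, with $\log|\mathcal G|=O(m\Lambda^2)$, such that the following holds. Let $Y=Y(Z,Z')$ with $Z,Z'\in\mathcal M$, and let a labelling of some of its rows be $\gamma$-realizable by its columns. Then $g(Y_C)$ agrees with the labelling for some $g\in\mathcal G$ and some sequence $C$ of $T_1$ column indices.*

*Proof.* Choose $k=O(\log n)$ with $(\sqrt3/2)^k<1/n$. Consider all triples consisting of such a matrix $Y$, such a nonempty labelling, and weights from $\{3^0,\dots,3^k\}$ on the labelled rows. There are at most $2^{2nN}3^n(k+1)^n$ triples.

Each triple defines an adversary on $\mathcal U=[n]$. Its feature map realizes $Y$, its distribution is given by the weights, and it answers each call with the best column of $Y$. By Markov's inequality, a random setting of the booster's coins has expected error at most $1/4$ against this adversary with probability at least $0.6$.

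As in Newman's argument [New91], a union bound gives a list of $\mathrm{poly}(n,N)$ coin settings that contains a good one for every triple. For a good setting, some labelled sample gives error at most $1/4$. There are at most $(2n)^m$ labelled samples.

Once the coins and the sample are fixed, the booster's output is a function of the $n\times T$ matrix of answers. We extend this function arbitrarily to illegal answers. This gives $2^{O(m\Lambda)}$ maps, one of which has error at most $1/4$ on any given triple when applied to suitable columns.

Let $\mathcal G$ consist of the majorities of $k$ such maps, each applied to its own block of $T$ columns. Lemma 9 finishes the proof. ∎

The second tool relies on two published results.

- *Hanson–Wright inequality* (see [RV13]). There is an absolute constant $c>0$ such that $\Pr[\|P\sigma\|^2\le r/2]\le2e^{-cr}$ for every orthogonal projection $P$ of rank $r$, where $\sigma$ is uniform in $\{\pm1\}^N$.
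- *Column selection* [GS12, Theorem 1.1]. For every real matrix $E$ and all $r'\ge r\ge1$, there are a set $R'$ of at most $r'$ columns and a matrix $M$ with
$$\|E-E_{R'}M\|_F^2\le\frac{r'+1}{r'+1-r}\,\min_{\operatorname{rank}L\le r}\|E-L\|_F^2.$$

**Lemma 11.** *Let $A\subseteq\{\pm1\}^N$ have density at least $2^{-s}$, where $s\ge1$. Let $E\in\mathbb R^{n\times N}$ satisfy $\|E\sigma\|^2\le\xi$ for all $\sigma\in A$. Then there are a set $R'$ of $O(s)$ columns and a matrix $M$ with $\|E-E_{R'}M\|_F^2\le8\xi$.*

*Proof.* Let $\Sigma=\mathbb E_{\sigma\in A}\,\sigma\sigma^\top$. Let $P$ project onto the span of its eigenvectors with eigenvalue below $1/4$, and let $r$ be the rank of $P$. Then $\mathbb E_{\sigma\in A}\|P\sigma\|^2\le r/4$, so at least half of $A$ satisfies $\|P\sigma\|^2\le r/2$. The Hanson–Wright inequality gives $2^{-s-1}\le2e^{-cr}$, and so $r=O(s)$.

Since $\Sigma\succeq\frac14(I-P)$,
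$$\|E-EP\|_F^2\le4\operatorname{tr}(E\Sigma E^\top)\le4\xi.$$
If $r=0$, take $R'=\emptyset$. Otherwise apply column selection with $r'=2r$. ∎

### 5.2 Proof of Theorem 4

The following lemma is the main step.

**Lemma 12 (Improving an Approximation).** *Fix $Z'\in\mathcal M$. Every $Z\in\mathcal M$ has a message consisting of $O(T\Lambda^3)$ columns of $Z$ and $O(\Lambda^4N(N+m)/\gamma^2)$ further bits. Together with $Z'$, this message determines a table $Z''\in\mathcal M$ with*
$$\operatorname{dist}(Z,Z'')\le\tfrac14\operatorname{dist}(Z,Z')+O(\gamma^2N^2n).$$

*Proof.* Put $\rho=2\gamma N$ and $\alpha=1/32$, and define a set of levels
$$\mathcal L=\bigl(\{0\}\cup\{\pm\rho(1+\alpha)^l:l=0,1,2,\dots\}\bigr)\cap[-N,N].$$
Then $|\mathcal L|=O(\Lambda)$. An interval in $[-N,N]$ that avoids $\mathcal L$ has length at most $\max(\rho,\alpha|z|)$ for each of its points $z$.

For $\sigma\in\{\pm1\}^N$, let $f^Z(\sigma)=\frac12(Z-Z')\sigma\in[-N,N]^n$. For $a\in\mathcal L$, the *task* $(Z,\sigma,a)$ consists of the rows $i$ with $|f^Z_i(\sigma)-a|\ge\rho$, labelled by $\operatorname{sign}(f_i^Z(\sigma)-a)$.

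The vector $f^Z(\sigma)-a\mathbf 1$ is a nonnegative combination of the columns of $Y=Y(Z,Z')$, of total weight $N+|a|\le2N$. So every task is $\gamma$-realizable by these columns. Steps 1 and 2 below make choices for every $Z\in\mathcal M$, once and for all.

**Step 1: choosing rows.** For each tuple $(\sigma,a,C,g)$, consider the set of rows of the task $(Z,\sigma,a)$ on which $g(Y_C)$ is wrong. The number of these sets is at most
$$2^N\,|\mathcal L|\,(4N+2)^{T_1}\,|\mathcal G|=2^{O(\Lambda^2(N+m))}.$$
By random sampling and a union bound, some set $I$ of $O(\Lambda^3(N+m)/\gamma^2)$ rows meets every one of them that has size at least $\gamma^2n/|\mathcal L|$.

**Step 2: choosing columns.** For each $\sigma$ and $a$, fix a pair $(C,g)$ from Lemma 10 that solves the task $(Z,\sigma,a)$. Let $R(\sigma)\subseteq[N]$ index the columns of $Z$ that occur, with either sign, in the $|\mathcal L|$ sequences $C$ belonging to $\sigma$. Then $|R(\sigma)|\le T_1|\mathcal L|=O(T\Lambda^2)$.

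We have $\mathbb E_\sigma\|f^Z(\sigma)\|^2=\operatorname{dist}(Z,Z')$. So at least half of all $\sigma$ satisfy
$$\|f^Z(\sigma)\|^2\le2\operatorname{dist}(Z,Z'). \tag{3}$$
There are at most $(N+1)^{T_1|\mathcal L|}$ possible sets $R(\sigma)$. Hence there is a set $A\subseteq\{\pm1\}^N$ of density $2^{-O(T\Lambda^3)}$ on which (3) holds and $R(\sigma)$ equals one fixed set $R$.

**Step 3: comparing two tables.** The *fingerprint* of $Z$ consists of $I$, $R$, the rows of $Z$ in $I$, and the columns $Z_R$. Let $\hat Z$ be the first table with the same fingerprint, and put $E=\frac12(Z-\hat Z)$. We bound $\|E\sigma\|$ for $\sigma\in A$.

Fix $\sigma\in A$ and $a\in\mathcal L$, and take the pair $(C,g)$ chosen for $(Z,\sigma,a)$. Since $Z_R=\hat Z_R$, this pair produces the same vector from $Y(Z,Z')$ and from $Y(\hat Z,Z')$. The tasks $(Z,\sigma,a)$ and $(\hat Z,\sigma,a)$ coincide on $I$, so this vector makes no error on $I$ in the second task. But $I$ is also the set that Step 1 chose for $\hat Z$. So the vector errs on fewer than $\gamma^2n/|\mathcal L|$ rows of the second task.

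It follows that, for all but $\gamma^2n$ rows $i$, no level $a$ gives row $i$ opposite labels in the two tasks. For such a row write $z=f^Z_i(\sigma)$ and $\hat z=f^{\hat Z}_i(\sigma)$. If $\hat z\ge z+2\rho$, then $[z+\rho,\hat z-\rho]$ avoids $\mathcal L$, and so
$$\hat z-z\le2\rho+\max(\rho,\alpha|z+\rho|).$$
The case $\hat z\le z-2\rho$ is symmetric. In all cases $|z-\hat z|\le\alpha|z|+4\rho$.

Now $E\sigma=f^Z(\sigma)-f^{\hat Z}(\sigma)$, and each of its entries has absolute value at most $N$. Using (3), for every $\sigma\in A$,
$$\|E\sigma\|^2\le2\alpha^2\|f^Z(\sigma)\|^2+32\rho^2n+\gamma^2nN^2\le\xi,$$
where $\xi=4\alpha^2\operatorname{dist}(Z,Z')+129\gamma^2N^2n$.

**Step 4: repairing the low-rank part.** Lemma 11 gives a set $R'$ of $O(T\Lambda^3)$ columns and a matrix $M$ with $\|E-E_{R'}M\|_F^2\le8\xi$. Define, entry by entry,
$$\tilde Z=\operatorname{sign}(\hat Z+2E_{R'}M).$$
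Since $Z=\hat Z+2E$, each entry in which $\tilde Z$ and $Z$ differ contributes at least $1/4$ to $\|E-E_{R'}M\|_F^2$. So $\operatorname{dist}(Z,\tilde Z)\le32\xi$. Let $Z''$ be the first table nearest to $\tilde Z$. Then
$$\operatorname{dist}(Z,Z'')\le64\xi=\tfrac14\operatorname{dist}(Z,Z')+O(\gamma^2N^2n).$$

**The message.** We send the columns $Z_R$ and $Z_{R'}$. We also send $I$, $R$, $R'$ and the rows in $I$, at a cost of $O(|I|(N+\log n)+N)$ bits. These data determine $\hat Z$, and hence $E_{R'}$.

Each column of $\tilde Z$ is then given by the signs of $n$ known affine functions of $|R'|$ real variables. By Warren's bound, specifying $\tilde Z$ takes $O(N|R'|\log n)=O(\Lambda^4N^2)$ more bits. The total is as claimed. ∎

**Proof of Theorem 4.** To encode $Z\in\mathcal M$, start from the first table in $\mathcal M$ and apply Lemma 12 repeatedly, $\lceil\log(nN)\rceil$ times. The last approximation is at distance at most $\frac14+O(\gamma^2N^2n)$ from $Z$. This distance is an integer, so it is $O(\gamma^2N^2n)$. List the remaining wrong entries, using $O(\Lambda)$ bits for each.

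All the columns sent are columns of $Z$. Placed side by side, with each message padded to a fixed length by repeating a column, they form one $n\times K$ table of $\mathcal B$ with $K=O(T\Lambda^4)$. So together they have at most $2^{H_{\mathcal B}(n,K)}$ possible values. The other parts of the messages take $O(\Lambda^5N(N+m)/\gamma^2)$ bits. The encoding determines $Z$, which gives the stated bound on $\log|\mathcal M|$. ∎

### 5.3 Proof of Theorem 5

**Item 2 implies Item 1.** A table of $\mathcal B_d^\oplus$ is specified by two tables of $\mathcal B_d$ and one of four types for each column. So
$$H_{\mathcal B_d^\oplus}(n,T)\le2H_{\mathcal B_d}(n,T)+2T\le4H_{\mathcal B_d}(n,T).$$
Take the $n$ that Item 2 provides for $N=T$. Then (1) holds for $\mathcal B_d^\oplus$ as soon as $\gamma^2T^{2/\beta}$ exceeds a fixed polynomial in $d$ and $\log T$. This is achieved by some $T\le\gamma^{-\beta}\,\mathrm{poly}(d,\log(2/\gamma))$. Also, $\mathrm{VC}(\mathcal B_d^\oplus)=O(\mathrm{VC}(\mathcal B_d))$. Apply Theorem 1 with $\epsilon=\delta=1/20$.

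**Item 1 implies Item 2.** Choose an integer $c$ such that $(2d/\gamma)^c$ examples suffice. Fix $d$ and $N$, and put $n=(2dN)^{c+4}$. We apply Theorem 4 with $N'\le N$ columns and edges $\gamma\ge1/N$. Throughout this range, $\Lambda=O(\log(dN))$ and $N'(N'+m)/\gamma^2\le n$. There is also a single number $B=\mathrm{poly}(d,\log N)$, with $B\geq 2$, such that $K\le\frac12B\gamma^{-\beta}$ throughout.

For $B<N'\le N$, choose $\gamma=(B/N')^{1/\beta}$. Then $K\le N'/2$ and $\gamma^2N'^2\le B^2N^{2-2/\beta}$. Therefore
$$H_{\mathcal B_d}(n,N')\le H_{\mathcal B_d}(n,\lfloor N'/2\rfloor)+n\,N^{2-2/\beta}\,\mathrm{poly}(d,\log N).$$
Starting from $N'=N$, at most $\log N$ halvings bring us to $N'\le B$. There $H_{\mathcal B_d}(n,N')\le nB$. Summing the inequalities proves Item 2. ∎

### 5.4 Proof of Proposition 6

Put $\zeta=2-2/\beta\in(0,1]$. Let $\mathcal F_d$ be the set of sign matrices with at most $2^d$ rows and at most $2^d$ columns in which every $a\times b$ submatrix has at most $10d(ab^\zeta+b)$ entries equal to $+1$. Give each matrix in $\mathcal F_d$ its own block of points, one for each row. Regard its columns as hypotheses that equal $-1$ outside the block. Let $\mathcal B_d$ consist of these hypotheses and their negations.

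Before negations are added, a shattered set of points or of hypotheses must lie in one block, because it must realize the all-$(+1)$ pattern. So both dimensions are $O(d)$, and adding negations preserves this.

**The exponent $\beta$ is attained.** To describe an $n\times N$ table, specify which columns are negated, which points and hypotheses are repeated, and where the $+1$ entries of the remaining matrix are. Summing over blocks, there are at most $10d(nN^\zeta+N)$ such entries. So $H_{\mathcal B_d}(N,N)=O(dN^{1+\zeta}\log N)$, which is Item 2 with $n=N$.

**No smaller exponent is attained.** Let $d$ be large, $N=2^{\lceil\sqrt d\rceil}$ and $n\le2^d$. Draw an $n\times N$ matrix whose entries independently equal $+1$ with probability $N^{\zeta-1}/2$.

The expected number of $+1$ entries in an $a\times b$ submatrix is at most $ab^\zeta/2$. By the Chernoff bound, that submatrix violates its constraint with probability at most $2^{-10d(a+b)}$. There are at most $2^{d(a+b)}$ such submatrices. So the matrix lies in $\mathcal F_d$ with probability at least $3/4$.

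By Chebyshev's inequality, with probability at least $1/2$ the matrix has at least $nN^\zeta/4$ entries equal to $+1$. Each single matrix with that many has probability at most $2^{-nN^\zeta/4}$. Hence
$$H_{\mathcal B_d}(n,N)\ge nN^\zeta/4-2.$$
For large $d$, every $n\le\mathrm{poly}(d,N)$ is at most $2^d$, and $\mathrm{poly}(d,\log N)=N^{o(1)}$. So Item 2 fails for every exponent below $\beta$. ∎

## 6 Conclusion and Open Problems

Table entropy determines how few calls suffice when the sample must be polynomial, and it is small for semi-algebraic classes. We leave three questions open.

- Algorithm 1 enumerates all contexts and all tables. Can halfspaces be boosted with $\mathrm{poly}(d)\cdot\tilde O(1/\gamma)$ calls in time $\mathrm{poly}(d,1/\gamma)$?
- Does Theorem 4 hold when only $\mathcal B$, rather than $\mathcal B^\oplus$, is assumed to be boostable?
- Theorems 1 and 4 match up to logarithmic factors in the number of calls, but only polynomially in the number of examples. Is there a refinement of table entropy that captures both?
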